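# Bounding the Robustness of Kernel PCA over All Kernels in a Spiked Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded kernels and sphering in feature space both protect Kernel PCA against outliers. We ask how much contamination they withstand when the kernel is chosen optimally. We study the first population component at the distribution $N(0,I+\beta vv^t)$ on $\mathbb R^d$, with $\beta$ fixed, $v$ an unknown unit vector and $d\to\infty$. The kernel is arbitrary apart from a moment condition, but may not depend on the data.

For ordinary Kernel PCA there is a sharp threshold at the contamination fraction $\beta/d$. At a fraction $c/d$ with $c>\beta$, the worst-case correlation between the first score and $v^tX$ tends to zero uniformly over all kernels. For $c<\beta$ the cosine kernel keeps it away from zero. For Spherical Kernel PCA with atomless feature vectors, the same threshold holds over all orthogonally invariant kernels, and the linear kernel attains it. Without invariance, a fraction of order $(\log d)^4/d$ makes the worst-case correlation zero.

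Keywords: robust statistics, kernel methods, spherical PCA, breakdown, Borsuk–Ulam theorem.

## 1 Introduction

Kernel PCA (KPCA, Schölkopf et al., 1998) computes principal components after mapping the observations into a feature space. Its behavior under contamination therefore depends on the kernel. Debruyne, Hubert and Van Horebeek (2008) showed that if the feature vectors have norm at most $M$, then the influence function of the first component has norm at most $3M^2/(\lambda_1-\lambda_2)$, where $\lambda_1>\lambda_2$ are the leading eigenvalues. For general kernels they introduced Spherical KPCA, which applies the method of Locantore et al. (1999) in feature space.

Sharper results exist for particular transformations of the data. Gervini (2008) related the robustness of spherical components to eigenvalue spacings. Leyder et al. (2023) compared several radial transformations. For winsorized data, Han et al. (2025) bounded the breakdown point from below by a multiple of the spacing divided by the squared radius. Their error bound contains a term of order $d\epsilon$ for a contamination fraction $\epsilon$.

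Limitations that grow with the dimension are known for affine equivariant M-estimators (Maronna, 1976) and for locally linear estimators (He and Simpson, 1993). It is also known that smooth invariant kernels behave like polynomials of low degree in high dimensions (El Karoui, 2010; Donhauser et al., 2021). None of these results excludes that a well designed feature map is far more robust than sphering.

This paper optimizes over the feature map, for Gaussian data with one direction $v$ of variance $1+\beta$. To our knowledge these are the first robustness limits for KPCA that hold for all kernels at once. There are three results.

- Section 3 concerns the ratio in the bound of Debruyne et al., with $M$ measured from the mean. For every bounded kernel whose first score is always correlated with $v^tX$, the ratio $M^2/(\lambda_1-\lambda_2)$ is at least $(d-1)/\beta$ for some $v$.
- Section 4 shows that no kernel makes ordinary KPCA resist a fraction $c/d$ with $c>\beta$, as $d\to\infty$. The kernel need not be continuous or invariant, and it may depend on $d$, $\beta$ and $c$.
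- Section 5 treats Spherical KPCA, where the sphered features themselves depend on the distribution. For atomless feature vectors we obtain the limit $\beta/d$ for invariant kernels and $O((\log d)^4/d)$ for all others.

Section 6 shows that sphering the original data attains the constants $1/\beta$ and $\beta$ asymptotically. These limits belong to the methods and not to the problem, since projection pursuit resists a fraction that does not depend on $d$.

## 2 Kernel PCA under contamination

### 2.1 Definitions

Fix $\beta>0$ and let $d\ge3$. Denote by $\sigma$ the uniform distribution on the unit sphere $\mathbb S$ of $\mathbb R^d$. For $v\in\mathbb S$ let $P_v=N(0,I+\beta vv^t)$, with density $p_v$ and expectation $\mathbb E_v$. Let $\bar P=\int P_v\,d\sigma(v)$, with expectation $\bar{\mathbb E}$. We write $\hat x=x/\|x\|$, with $0/0=0$, and $\Delta_z$ for the point mass at $z$. All $O$ and $o$ terms depend only on $\beta$ and $c$, never on the kernel.

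**Definition 1** *A kernel is a function $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a Borel map from $\mathbb R^d$ into a separable Hilbert space $\mathcal H$, such that $\mathbb EK(Y,Y)<\infty$ for $Y\sim N(0,(1+\beta)I)$.*

We may take $\mathcal H$ infinite dimensional. By dominated convergence, the first two moments of $\Phi(X)$ under $P_v$ are continuous in $v$.

At a distribution $Q$, ordinary KPCA uses the covariance operator $C(Q)$ of $\Phi(X)$. Spherical KPCA takes a spatial median $\theta$, that is, a minimizer of $\mathbb E_Q\|\Phi(X)-\theta\|$, and uses

$$S(Q)=\mathbb E_Q\,s_\theta(X)\otimes s_\theta(X),\qquad s_\theta(x)=\frac{\Phi(x)-\theta}{\|\Phi(x)-\theta\|}.$$

A *first component* of an operator $A$ is a unit eigenvector $e$ for its largest eigenvalue $\lambda_1(A)$. In both methods the score of $x$ is $\langle e,\Phi(x)\rangle$ up to an additive constant.

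**Definition 2** *Let $\varrho(K,\epsilon)$ be the infimum of*

$$\big|\mathrm{corr}_{P_v}\big(\langle e,\Phi(X)\rangle,\;v^tX\big)\big|$$

*over all $v\in\mathbb S$, all distributions $H$ with $\mathbb E_HK(X,X)<\infty$, and all first components $e$ of $C((1-\epsilon)P_v+\epsilon H)$. A constant score has correlation $0$. Define $\varrho^*(K,\epsilon)$ in the same way with $S$ in place of $C$.*

Both quantities are nonincreasing in $\epsilon$. The covariance in Definition 2 equals $\langle e,b_v\rangle$, where

$$b_v=\mathbb E_v[(v^tX)\Phi(X)]$$

is continuous and odd in $v$.

### 2.2 Preliminary results

**Lemma 1** *Let $A_v=A_{-v}$ be positive compact operators depending continuously on $v\in\mathbb S$. Suppose that for every $v$, no first component of $A_v$ is orthogonal to $b_v$. Then $\lambda_1(A_v)$ is simple, and there is a continuous choice of first components with $e_{-v}=-e_v$.*

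**Proof**

An eigenspace of dimension two or more contains a unit vector orthogonal to $b_v$. So $\lambda_1(A_v)$ is simple and positive, and its eigenprojection is continuous. Choose the sign so that $\langle e_v,b_v\rangle>0$. □

We use four standard facts. First, by concentration of measure (Ledoux, 2001), there is an absolute constant $c_0>0$ such that for measurable $V,W\subset\mathbb S$,

$$\sigma(V)\sigma(W)\le4\exp\big(-c_0\,d\,\mathrm{dist}(V,W)^2\big).\tag{1}$$

Second, $\log(p_w/p_v)(x)=\frac{\beta}{2(1+\beta)}\,(w-v)^tx\,(w+v)^tx$. Hence under $P_v$, and also under $P_w$,

$$|\log(p_w/p_v)(X)|\le\beta\|v-w\|\,|g_1g_2|\tag{2}$$

for two standard normal variables $g_1,g_2$, possibly dependent.

Third, for a unit vector $u$, the variable $|u^t\hat X|$ is at most $\sqrt{1+\beta}$ times the absolute value of a coordinate of a uniform point of $\mathbb S$. So for fixed $m$,

$$\mathbb E_v|u^t\hat X|^m=O(d^{-m/2}).\tag{3}$$

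Fourth, let $G_\ell$ be the Gegenbauer polynomials of $\mathbb S$, with $G_\ell(1)=1$. Laplace's formula reads $G_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,W)^\ell$, where $W$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$ (Atkinson and Han, 2012). The base has modulus at most $\min(1,|t|+|W|)$. So for fixed $m$,

$$\sup_{\ell\ge m}|G_\ell(t)|=O(|t|^m+d^{-m/2}).\tag{4}$$

The next lemma limits how strongly any expectation can depend on $v$.

**Lemma 2** *(a) If $u=v$, or $u$ is a unit vector orthogonal to $v$, then $\mathbb E_v[d(u^t\hat X)^2\mid\|X\|]\to1+\beta(u^tv)^2$ in $L^2$.*

*(b) For every Borel map $h$ from $\mathbb R^d$ into a separable Hilbert space with $\bar{\mathbb E}\|h\|^2<\infty$,*

$$\int\|\mathbb E_vh-\bar{\mathbb E}h\|^2\,d\sigma(v)\le\frac{\beta^2+o(1)}{d^2}\,\bar{\mathbb E}\|h\|^2,\tag{5}$$

$$\int\|\mathbb E_v[(v^tX)h(X)]\|^2\,d\sigma(v)\le O(1/d)\,\bar{\mathbb E}\|h\|^2,\tag{6}$$

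*where the $o$ and $O$ terms do not depend on $h$.*

**Proof**

Put $X_1=v^tX$ and $T=v^t\hat X$. By (3) and the law of large numbers, $dT^2-X_1^2\to0$ in $L^2$. We have $\|X\|^2=X_1^2+\chi^2_{d-1}$, and a fixed shift changes the law of $\chi^2_{d-1}$ by $o(1)$ in total variation. So the law of $(X_1,\|X\|)$ is within $o(1)$ of the product of its marginals. Hence $\mathbb E_v[X_1^2\mid\|X\|]\to1+\beta$ in $L^1$, and in $L^2$ because it is bounded in $L^4$. This proves (a) for $u=v$. For $u\perp v$ the conditional expectation equals $d(1-\mathbb E_v[T^2\mid\|X\|])/(d-1)$, which tends to $1$.

For (b) we may take $h$ real valued. Expand $h(ru)=\sum_\ell h_\ell(r,u)$ in spherical harmonics in $u\in\mathbb S$. The law of $\|X\|$ does not depend on $v$. For $j=0,1$ the Funk–Hecke formula gives, in $L^2(\sigma)$,

$$\mathbb E_v[X_1^jh(X)]=\sum_\ell\mathbb E\big[a_{j,\ell}\,h_\ell(\|X\|,v)\big],\qquad a_{j,\ell}=\mathbb E_v[X_1^jG_\ell(T)\mid\|X\|].$$

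The terms are orthogonal in $L^2(\sigma)$. By Cauchy–Schwarz the $\ell$th term has squared norm at most $\mathbb Ea_{j,\ell}^2\cdot\bar{\mathbb E}h_\ell^2$.

For $j=1$ we have $a_{1,0}=0$, while (3) and (4) give $\sup_{\ell\ge1}\mathbb Ea_{1,\ell}^2=O(1/d)$. This proves (6).

For $j=0$ the term $\ell=0$ is $\bar{\mathbb E}h$. Moreover $a_{0,1}=0$ and $\sup_{\ell\ge3}\mathbb Ea_{0,\ell}^2=O(d^{-3})$. Finally $G_2(t)=(dt^2-1)/(d-1)$, so $d^2\mathbb Ea_{0,2}^2\to\beta^2$ by (a). This proves (5). □

## 3 The eigenvalue spacing

Write $\mu_v=\mathbb E_v\Phi(X)$ and $C_v=C(P_v)$. Suppose that $C_v$ has eigenvalues $\lambda_1>\lambda_2\ge\dots$ and first component $e_v$. Let $R_v$ be the inverse of $\lambda_1I-C_v$ on $e_v^\perp$, with $R_ve_v=0$. In terms of the centered features $\phi=\Phi-\mu_v$, the influence function of Debruyne et al. (2008) is $\langle e_v,\phi(z)\rangle R_v\phi(z)$. Define

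$$\Gamma_v=\sup_z\langle\phi(z),R_v\phi(z)\rangle\le\frac{\sup_z\|\Phi(z)-\mu_v\|^2}{\lambda_1-\lambda_2}.$$

**Theorem 1** *Let $K$ be a bounded kernel with $\varrho(K,0)>0$. Then $\Gamma_v\ge(d-1)/\beta$ for some $v\in\mathbb S$.*

**Proof**

Put $n=d-1$. By Lemma 1 we can take $v\mapsto e_v$ odd. This map is $C^1$, because $C_v$ is $C^1$ and $\lambda_1$ is simple. Let $J(v)$ be the product of the $n$ singular values of its derivative.

A classical argument from integral geometry gives $\int J\,d\sigma\ge1$. If the map has values in a finite dimensional space, Crofton's formula (Santaló, 1976) says that $2\int J\,d\sigma$ is the expected number of $v$ for which $e_v$ lies in a uniformly random subspace of codimension $n$. By the Borsuk–Ulam theorem this number is at least $2$. In general, the normalized finite dimensional projections of $e_v$ converge to $e_v$ in $C^1$, so the inequality persists.

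Fix $v$ with $J(v)\ge1$. Put $g=v^tX/\sqrt{1+\beta}$ and $\kappa=\beta/\sqrt{1+\beta}$, and let $y$ be the projection of $X$ on $v^\perp$. Then $g$ and $y$ are independent and standard normal, and the spherical gradient of $\log p_v(X)$ is $\kappa gy$. Differentiating $C_ve_v=\lambda_1e_v$ shows that the derivative of $e_v$ is

$$\kappa R_v^{1/2}N,\qquad N=\mathbb E_v\big[\langle e_v,\phi\rangle\,g\,(R_v^{1/2}\phi)\,y^t\big].$$

The singular values of $N$ have sum at most

$$\Gamma_v^{1/2}\,\mathbb E_v\big[|\langle e_v,\phi\rangle|\,|g|\,\|y\|\big]\le(\Gamma_v\lambda_1n)^{1/2}.$$

The operator $R_v^{1/2}$ multiplies $n$-dimensional volumes by at most $\prod_{j=2}^d(\lambda_1-\lambda_j)^{-1/2}$. Applying the arithmetic–geometric mean inequality to both factors gives

$$1\le J(v)^{2/n}\le\kappa^2\,\frac{\Gamma_v}n\cdot\frac1n\sum_{j=2}^d\frac{\lambda_1}{\lambda_1-\lambda_j}\le\kappa^2\,\frac{\Gamma_v}n\Big(1+\frac{\Gamma_v}n\Big).$$

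The last step uses $\sum_{j\ge2}\lambda_j/(\lambda_1-\lambda_j)=\mathbb E_v\langle\phi,R_v\phi\rangle\le\Gamma_v$. Since $\kappa^{-2}=\beta^{-1}(1+\beta^{-1})$, we obtain $\Gamma_v/n\ge1/\beta$. □

If $\|\Phi\|\le M$ then $\|\phi\|\le2M$. So at this $v$ the bound $3M^2/(\lambda_1-\lambda_2)$ is at least $3(d-1)/(4\beta)$. This limits the guarantee, but it does not yet show that the method fails.

## 4 A threshold for ordinary KPCA

**Theorem 2** *If $c>\beta$, then $\sup_K\varrho(K,c/d)=O(d^{-1/8})$, where the supremum is over all kernels in the sense of Definition 1.*

**Proof**

Let $d$ be large, put $\epsilon=c/d$, and suppose that $\tau=\varrho(K,\epsilon)>0$. We may translate and rescale $\Phi$. Assume that $\bar{\mathbb E}\Phi=0$, and write $B_v=\mathbb E_v\Phi\otimes\Phi$ and $\bar C=\bar{\mathbb E}\Phi\otimes\Phi$.

*Step 1: every point mass is ignored at some direction.* The covariance operator at $(1-\epsilon)P_v+\epsilon\Delta_z$ is $1-\epsilon$ times

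$$A_{v,z}=C_v+\epsilon(\Phi(z)-\mu_v)\otimes(\Phi(z)-\mu_v).$$

For fixed $z$, Lemma 1 gives odd continuous first components $e_{v,z}$. The function $a_z(v)=\langle e_{v,z},\Phi(z)-\mu_v\rangle$ is then odd and continuous. At each of its zeros $w$,

$$\lambda_1(A_{w,z})=\langle e_{w,z},C_we_{w,z}\rangle\le\lambda_1(C_w).\tag{7}$$

In particular $\epsilon\|\Phi(z)-\mu_w\|^2\le\lambda_1(C_w)$. Since $z$ is arbitrary, $\Phi$ is bounded.

*Step 2: choice of the point.* Rescale $\Phi$ so that

$$\sup_z\lambda_1\big(\bar C+\epsilon\,\Phi(z)\otimes\Phi(z)\big)=1.$$

Then $\lambda_1(\bar C)<1$, because a first component of $\bar C\ne0$ is not orthogonal to all feature vectors. Put $L=(I-\bar C)^{1/2}$ and $\Psi=L^{-1}\Phi$. From $\epsilon\,\Phi\otimes\Phi\preceq L^2$ we get

$$\|\Phi(x)\|^2\le\|\Psi(x)\|^2\le d/c\quad\text{for all }x.\tag{8}$$

Choose $z$ and a unit vector $u$ with $\langle u,\bar Cu\rangle+\epsilon\langle u,\Phi(z)\rangle^2\ge1-1/d$.

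*Step 3: typical directions.* Fix $q\in(\beta/c,1)$. Apply (5) to $\Psi\otimes\Psi$, whose Hilbert–Schmidt norm is at most $d/c$. By Markov's inequality,

$$\|L^{-1}(B_v-\bar C)L^{-1}\|\le q\tag{9}$$

on a set whose $\sigma$-measure is bounded below by a positive constant.

Next apply (5) to $\Phi$ and to $\langle u,\Phi\rangle^2$, and apply (6) to $\Psi$. All three have second moment at most $d/c$ under $\bar P$. So there is a set $V$, still of measure bounded below, on which (9) holds together with

$$\|\mu_v\|=O(d^{-1/2}),\qquad\langle u,(B_v-\bar C)u\rangle=O(d^{-1/2}),\qquad\|L^{-1}b_v\|=O(1).$$

For $v\in V$, testing with $u$ gives

$$\lambda_1(A_{v,z})\ge1-O(d^{-1/2}).\tag{10}$$

By (9), $C_v\preceq B_v\preceq I-(1-q)L^2$. Let $e$ be a first component of $C_v$ and $\lambda=\lambda_1(C_v)$. Then $(1-q)\|Le\|^2\le1-\lambda$. Taking $H=P_v$ in Definition 2 gives

$$\tau^2\lambda\le\langle e,b_v\rangle^2\le\|Le\|^2\|L^{-1}b_v\|^2=O(1-\lambda).$$

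Since also $\tau^2(1-\lambda)\le1-\lambda$, we have

$$\tau^2=O\big(1-\lambda_1(C_v)\big)\quad\text{for }v\in V.\tag{11}$$

*Step 4: moving to a zero.* The sets $\{a_z\ge0\}$ and $\{a_z\le0\}$ both have measure at least $1/2$. At least half of $V$ lies in one of them, and by (1) this part is at distance $O(d^{-1/2})$ from the other. By the intermediate value theorem there are $v\in V$ and a zero $w$ of $a_z$ with $\|v-w\|=O(d^{-1/2})$.

By (2), $p_w/p_v-1$ has norm $O(d^{-1/2})$ in $L^4(P_v)$. Let $f=\langle u',\Phi\rangle$ for any unit vector $u'$. Then $\mathbb E_vf^2\le1$ and $f^2\le d/c$, so $f^2$ has norm at most $(d/c)^{1/4}$ in $L^{4/3}(P_v)$. Hölder's inequality yields

$$\|B_w-B_v\|=O(d^{-1/4}),\qquad\|\mu_w-\mu_v\|=O(d^{-1/2}).$$

Hence $C_w-C_v$ and $A_{w,z}-A_{v,z}$ have norm $O(d^{-1/4})$. Now (7) and (10) give $\lambda_1(C_v)\ge1-O(d^{-1/4})$, and (11) completes the proof. □

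The proof uses only the clean distribution and contamination at a single point. Thus, for some $v$, either the first score is almost uncorrelated with $v^tX$ without any outliers, or one point mass makes it exactly uncorrelated.

## 5 Spherical KPCA

### 5.1 The spatial median

Theorem 2 does not cover Spherical KPCA, because the feature map $s_\theta$ changes with the distribution. Call a kernel *diffuse* if $\Phi(X)$ has no atoms under $\bar P$, or equivalently under any $P_v$. The linear, polynomial and RBF kernels are diffuse.

If $\Phi(X)$ lies on a line almost surely, the direction $e$ of that line is the first component of every $S(P_v)$. The odd function $\langle e,b_v\rangle$ has a zero, so $\varrho^*=0$. We exclude this case in the proofs below. The spatial median is then unique (Kemperman, 1987), and it satisfies $\mathbb E_Qs_\theta=0$ unless it is an atom.

When $\Phi(x)\notin\{\theta,\theta'\}$, expanding the inner product gives

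$$\tfrac12\big(\|\Phi-\theta\|+\|\Phi-\theta'\|\big)\,\|s_\theta-s_{\theta'}\|^2=\langle s_\theta-s_{\theta'},\theta'-\theta\rangle.\tag{12}$$

If $\Phi(X)$ has no atoms under $P$, the triangle inequality therefore implies

$$\mathbb E_P\|s_\theta-s_{\theta'}\|^2\le2\,\|\mathbb E_Ps_\theta-\mathbb E_Ps_{\theta'}\|.\tag{13}$$

### 5.2 Invariant kernels

A kernel is *invariant* if $K(Ox,Oy)=K(x,y)$ for all orthogonal matrices $O$.

**Theorem 3** *If $c>\beta$ and $d\ge d_0(\beta,c)$, then $\varrho^*(K,c/d)=0$ for every diffuse invariant kernel.*

**Proof**

Suppose that $\varrho^*(K,\epsilon)>0$ with $\epsilon=c/d$. The rule $\pi(O)\Phi(x)=\Phi(Ox)$ defines a measurable, hence continuous, orthogonal representation on the closed span of the features. Each $\Phi(x)$ is fixed by the stabilizer of $x$. The irreducible representations with such a fixed vector are the spaces of spherical harmonics, and in each of them it is unique up to scale. The Peter–Weyl theorem thus gives an orthogonal decomposition into degrees,

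$$\Phi(x)=\bigoplus_{\ell\ge0}F_\ell(\|x\|)\otimes Y_\ell(\hat x),\qquad\langle Y_\ell(\hat x),Y_\ell(\hat y)\rangle=G_\ell(\hat x^t\hat y),\qquad Y_1(\hat x)=\hat x,$$

with Hilbert space valued functions $F_\ell$.

The spatial median $\theta_0$ at $\bar P$ is fixed by $\pi$. So $r_0(x)=\|\Phi(x)-\theta_0\|$ depends only on $\|x\|$. Also $\|\mathbb E_vs_{\theta_0}\|$ does not depend on $v$, and by (5) it is $O(1/d)$.

Fix $v$, and take any $z\perp v$ with $\Phi(z)\ne\Phi(-z)$. Such a point exists, since otherwise $\Phi$ is even and $b_v=0$. Let $\theta$ be the spatial median at

$$Q=(1-\epsilon)P_v+\tfrac\epsilon2(\Delta_z+\Delta_{-z}).$$

It is fixed by $\pi(-I)$, so it has no part of odd degree and differs from $\Phi(\pm z)$. Hence $\|\mathbb E_vs_\theta\|\le\epsilon/(1-\epsilon)$, and (13) gives

$$\mathbb E_v\|s_\theta-s_{\theta_0}\|^2=O(1/d).\tag{14}$$

Put $r(x)=\|\Phi(x)-\theta\|$, $\gamma=F_1/r$ and $\gamma_0=F_1/r_0$. The parts of degree one of $s_\theta$ and $s_{\theta_0}$ are $\gamma\otimes\hat x$ and $\gamma_0\otimes\hat x$, so $\|\gamma\|,\|\gamma_0\|\le1$. Let $D=\mathbb E_v\gamma_0\otimes\gamma_0$ and $m=\lambda_1(D)$. Neither depends on $z$. For $\|a\|\le1$ and $u\in\{v,\hat z\}$ we have

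$$d\,\mathbb E_v\langle a\otimes u,s_\theta\rangle^2=\big(1+\beta(u^tv)^2\big)\langle a,Da\rangle+o(1).\tag{15}$$

Indeed, by (3) and (14), replacing $\gamma$ by $\gamma_0$ changes the left side by $O(d^{-1/2})$, and then Lemma 2(a) applies.

*Upper bound.* The first component $e$ of $S(Q)$ is unique up to sign, and $\langle e,b_v\rangle\ne0$. Consider the coordinate reflections in an orthonormal basis containing $v$ and $\hat z$. Each preserves $Q$, so it maps $e$ to $\pm e$, with the same sign as for $b_v$. Thus $e$ is negated by the reflection of $v$ and fixed by the others. It follows that $\langle e,s_\theta(\pm z)\rangle=0$ and $e=a\otimes v+e'$, where $e'$ has only odd degrees $\ell\ge3$.

Let $s'$ be the part of $s_\theta$ in those degrees. Then $|\langle s'(x),s'(y)\rangle|\le\sup_{\ell\ge3}|G_\ell(\hat x^t\hat y)|$. For independent $X,X'\sim P_v$, (3) and (4) give

$$\mathbb E_v\langle e',s_\theta\rangle^2\le\|\mathbb E_vs'\otimes s'\|_{HS}=\big(\mathbb E\langle s'(X),s'(X')\rangle^2\big)^{1/2}=O(d^{-3/2}).$$

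Together with (15) this yields

$$d\,\lambda_1(S(Q))\le(1+\beta)m+o(1).\tag{16}$$

The atom at $z$ forces $\lambda_1(S(Q))\ge\epsilon/2$. So $m$ is bounded below by a positive constant.

*Lower bound.* We now choose $z$. Let $a$ be a first component of $D$ and

$$E=\{x\ne0:\langle a,\gamma_0(x)\rangle^2\ge m-d^{-1/2}\}.$$

This set is a union of spheres. It has probability at least $d^{-1/2}$, because $\langle a,\gamma_0\rangle^2\le1$ has mean $m$. Choose $z\in E$, $z\perp v$, such that $E'=\{x\in E:r_0(x)\le r_0(z)\}$ carries at least half of that probability. Note that $\Phi(z)\ne\Phi(-z)$, since $\gamma_0(z)\ne0$.

By (14), some $x\in E'$ has $\|s_\theta(x)-s_{\theta_0}(x)\|=O(d^{-1/4})$. Since $\gamma=\gamma_0r_0/r$ and $\|\gamma_0(x)\|$ is bounded below, $r(x)/r_0(x)=1+o(1)$. Therefore

$$\|\theta-\theta_0\|=\|r_0(x)s_{\theta_0}(x)-r(x)s_\theta(x)\|=o(1)\,r_0(x)\le o(1)\,r_0(z).$$

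Hence $\gamma(\pm z)=(1+o(1))\gamma_0(z)$. Testing $S(Q)$ with $a\otimes\hat z$ and using (15) gives

$$d\,\lambda_1(S(Q))\ge(1+c)m-o(1).$$

For large $d$ this contradicts (16). □

### 5.3 Arbitrary kernels

Without invariance we use an estimate that holds for all centers at once. Its proof combines a density net (Chan et al., 2006) with a subspace learning bound of the type in Rudi et al. (2013).

**Lemma 3** *Let $Y_1,\dots,Y_k$ be a sample from an atomless distribution $\nu$ on $\mathcal H$, where $k$ exceeds an absolute constant. Put $\eta=40\log k/k$. With probability at least $1/2$,*

$$\int\frac{\langle e,y-\theta\rangle^2}{\|y-\theta\|^2}\,d\nu(y)\le37\eta$$

*for all $\theta\in\mathcal H$ and all unit vectors $e$ orthogonal to $Y_1-\theta,\dots,Y_k-\theta$.*

**Proof**

Write the integral as $\langle e,S_\theta e\rangle$, where $S_\theta$ has trace one.

*Reduction to sample points.* Let $r(\theta)$ be the smallest radius of a closed ball around $\theta$ with mass at least $\eta$. These radii have a positive infimum, because $P(\|Y_1-Y_2\|\le t)<\eta^2$ for small $t$. Select such balls one by one. Each new ball is disjoint from the earlier ones and has radius at most twice the infimum among the balls still available. This stops after at most $1/\eta$ steps. With probability at least $1-\eta^{-1}e^{-k\eta}$, every selected ball contains a sample point.

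The ball around any $\theta$ meets a selected ball of radius at most $2r(\theta)$. So $\|Y_i-\theta\|\le5r(\theta)$ for some $i$. The open ball of radius $r(\theta)$ around $\theta$ has mass at most $\eta$, and outside it $\|y-Y_i\|\le6\|y-\theta\|$. For $e$ as in the lemma, it follows that

$$\langle e,S_\theta e\rangle\le\eta+36\langle e,S_{Y_i}e\rangle,\qquad e\perp Y_j-Y_i\ \text{ for all }j.$$

*The bound at a sample point.* Condition on $Y_i$ and put $S=S_{Y_i}$. We show that with high probability every such $e$ has $\langle e,Se\rangle\le\eta$. We may assume $\|S\|>\eta$.

We use Theorem 7.7.1 of Tropp (2015). It states that for independent centered symmetric matrices $W_j\preceq I$ with $\sum\mathbb EW_j^2\preceq\Sigma$, and for $t\ge\|\Sigma\|^{1/2}+1/3$,

$$P\Big(\lambda_1\big(\textstyle\sum W_j\big)\ge t\Big)\le4\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(\frac{-t^2/2}{\|\Sigma\|+t/3}\Big).$$

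For $j\ne i$ put

$$Z_j=(S+\eta I)^{-1/2}\frac{Y_j-Y_i}{\|Y_j-Y_i\|},\qquad T=S(S+\eta I)^{-1},\qquad W_j=T-Z_j\otimes Z_j.$$

We can take $\Sigma=(k-1)T/\eta$, and we have $\operatorname{tr}T\le1/\eta$ and $1/2\le\|T\|\le1$. Apply the inequality on the span of finitely many leading eigenvectors of $S$, and pass to the limit. This gives $\sum W_j\preceq\frac{k-1}2I$, except with probability at most $8\eta^{-1}e^{-(k-1)\eta/10}$.

The vector $(S+\eta I)^{1/2}e$ is orthogonal to all $Z_j$. Testing with it yields $\langle e,Se\rangle\le\frac12(\langle e,Se\rangle+\eta)$, as required. The sum of all failure probabilities, including those for $i=1,\dots,k$, tends to zero with $k$. □

**Theorem 4** *There are constants $c_1$ and $d_1$, depending only on $\beta$, such that $\varrho^*(K,c_1(\log d)^4/d)=0$ for all $d\ge d_1$ and every diffuse kernel.*

**Proof**

Let $d$ be large, and suppose that $\varrho^*(K,\epsilon)>0$ with $\epsilon<1$. We show that $\epsilon=O((\log d)^4/d)$.

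*Step 1: the contamination.* Take two points in the support of $\Phi(X)$, at distance $\delta>0$. Condition $\bar P$ on $\Phi(X)$ being within $\delta/8$ of the first point, and likewise for the second. Let $H$ be the equal mixture of these two laws. Put $Q_v=(1-\epsilon)P_v+\epsilon H$, with spatial median $\theta_v$. Under $Q_v$ the features have no atoms.

One of the two points is at distance at least $\delta/2$ from $\theta_v$. Testing with its direction from $\theta_v$ gives

$$\lambda_1(S(Q_v))\ge\epsilon/4\quad\text{for all }v.\tag{17}$$

*Step 2: continuity.* If $w\to v$, then $\|\mathbb E_{Q_v}s_{\theta_w}\|\le\int|p_v-p_w|\to0$. By (13), $s_{\theta_w}\to s_{\theta_v}$ in $L^2(Q_v)$. Hence $S(Q_w)\to S(Q_v)$.

Every such sequence has a subsequence along which the signs converge almost surely. Since the features do not lie on a line, there are two points of convergence $x,x'$ with linearly independent limits. The identity

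$$\Phi(x)-\Phi(x')=\|\Phi(x)-\theta_w\|\,s_{\theta_w}(x)-\|\Phi(x')-\theta_w\|\,s_{\theta_w}(x')$$

shows that the two norms converge to their values at $\theta_v$. Thus $\theta_w\to\theta_v$. So $\theta_v$ is even and continuous, and Lemma 1 provides odd continuous first components $e_v$ of $S(Q_v)$.

*Step 3: one sample serves many directions.* Put $k=\lfloor d/(\log d)^3\rfloor$. For $\mathbf x=(x_1,\dots,x_k)$, let $V(\mathbf x)$ be the closed set of $v$ for which the conclusion of Lemma 3 holds with $Y_i=\Phi(x_i)$ and with $\nu$ the law of $\Phi(X)$ under $Q_v$. The event $\{v\in V(\mathbf x)\}$ is coanalytic, hence universally measurable. It has probability at least $1/2$ when $v\sim\sigma$ and $\mathbf x$ is sampled from $Q_v$.

Let $q$ be its probability when $\mathbf x$ is instead sampled, independently of $v$, from $(1-\epsilon)N(0,I)+\epsilon H$. By convexity, the Kullback–Leibler divergence of the first joint law from the second is at most $k(\beta-\log(1+\beta))/2\le k\beta/2$. Data processing gives $\frac12\log(1/q)\le k\beta/2+\log2$. So we can fix $\mathbf x$ such that $V=V(\mathbf x)$ has measure at least $e^{-\beta k}/4$.

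*Step 4: a subsphere close to $V$.* We use Milman's random subspace argument (see Ledoux, 2001). Put $t=1/\log d$. By (1), the points farther than $t/2$ from $V$ have measure at most $16\exp(\beta k-c_0dt^2/4)$. The unit sphere of a $(k+1)$-dimensional subspace has a $t/2$-net with at most $(1+4/t)^{k+1}$ points. Since $k\log\log d=o(dt^2)$, a union bound shows that some rotation of this sphere lies entirely within distance $t$ of $V$.

By the Borsuk–Ulam theorem, that sphere contains a point $w$ with

$$\langle e_w,\Phi(x_i)-\theta_w\rangle=0,\qquad i=1,\dots,k.$$

Take $v\in V$ with $\|v-w\|\le t$, and put $f=\langle e_w,s_{\theta_w}\rangle$. Then $|f|\le1$, and $\mathbb E_{Q_v}f^2\le37\eta$ by the definition of $V$.

In (2) we have $|g_1g_2|\le2\log d$ with probability at least $1-2/d$. So $p_w\le e^{2\beta}p_v$ outside a set of $P_w$-probability at most $2/d$. With (17) we conclude that

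$$\epsilon/4\le\mathbb E_{Q_w}f^2\le37e^{2\beta}\eta+2/d=O\big((\log d)^4/d\big).\qquad\square$$

## 6 Examples

### 6.1 Sphering the original data

Consider the cosine kernel $K_{\cos}(x,y)=\hat x^t\hat y$. By symmetry $\mathbb E_v\hat X\hat X^t=a_dI+\delta_dvv^t$. Inserting $\|X\|^{-2}=\frac12\int_0^\infty e^{-t\|X\|^2/2}dt$, as in the integral formula of Dürre et al. (2016), gives

$$\delta_d=\frac\beta2\int_0^\infty\big(1+(1+\beta)t\big)^{-3/2}(1+t)^{-(d+1)/2}\,dt.$$

The integrand lies between $e^{-(d+4+3\beta)t/2}$ and $(1+t)^{-(d+4)/2}$. Hence

$$\frac{\beta}{d+4+3\beta}\le\delta_d\le\frac\beta{d+2}.$$

For this kernel $\Gamma_v=1/\delta_d$, so Theorem 1 is sharp up to a term that does not grow with $d$. For instance, with $d=226$ and $\beta=1$, the infimum of $\sup_v\Gamma_v$ over the kernels of Theorem 1 lies between $225$ and $233$.

The next result shows that the constant $\beta$ in Theorems 2 and 3 cannot be lowered. Write $K_{\rm lin}(x,y)=x^ty$.

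**Proposition 1** *If $c<\beta$, then $\liminf_d\varrho(K_{\cos},c/d)$ and $\liminf_d\varrho^*(K_{\rm lin},c/d)$ are both at least $\sqrt{(1+\beta)/(2+\beta)}$.*

**Proof**

Put $\epsilon=c/d$ and $\epsilon'=\epsilon/(1-\epsilon)$. We claim that in both cases the contaminated operator, divided by $1-\epsilon$, has the form

$$a_dI+\delta_dvv^t+\epsilon'N+o(1/d),\qquad0\preceq N\preceq I,\tag{18}$$

uniformly in $H$. For $K_{\cos}$ this holds without remainder, with $N=\mathbb E_H\hat X\hat X^t-\epsilon\,\mathbb E_H\hat X\,\mathbb E_H\hat X^t$.

For the spherical method, optimality of the median gives $\|\mathbb E_vs_\theta\|\le\epsilon'$. By (13) and (12) with $\theta'=0$,

$$\mathbb E_v\|s_\theta-\hat X\|^2\le2\epsilon',\qquad\mathbb E_v\big[\|X\|\,\|s_\theta-\hat X\|^2\big]\le2\epsilon'\|\theta\|.$$

The first inequality forces $\|\theta\|=o(\sqrt d)$. Otherwise, along a subsequence, $\hat\theta^ts_\theta(X)$ would stay away from zero in probability while $\hat\theta^t\hat X\to0$. Since $P_v(\|X\|<\sqrt d/2)$ is exponentially small, the second inequality now gives $\mathbb E_v\|s_\theta-\hat X\|^2=o(1/d)$. Cauchy–Schwarz and (3) yield (18), with $N=\mathbb E_Hs_\theta s_\theta^t$.

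Write a first component as $e=v\cos\omega+u\sin\omega$ with a unit vector $u\perp v$. It is also a first component of the compression of (18) to the plane of $v$ and $u$. For large $d$ the diagonal entry at $v$ is the larger one, because $c<\beta$. So $\cos^2\omega\ge1/2$. The squared correlation between $e^tX$ and $v^tX$ is therefore

$$\frac{(1+\beta)\cos^2\omega}{1+\beta\cos^2\omega}\ge\frac{1+\beta}{2+\beta}.$$

For $K_{\cos}$ the score is $e^t\hat X$, and $\sqrt d\,e^t\hat X-e^tX\to0$ in $L^2$ uniformly in $e$. □

### 6.2 Projection pursuit

For comparison, follow Li and Chen (1985) and maximize the median of $|a^tX|$ over unit vectors $a$. Let $q_-$ and $q_+$ be the quantiles of $|N(0,1)|$ at the levels $(1-2\epsilon)/(2-2\epsilon)$ and $1/(2-2\epsilon)$, for $\epsilon<1/2$. Under any contamination the median lies between $q_-$ and $q_+$ times $\sqrt{1+\beta(a^tv)^2}$. So every $a$ that does at least as well as $v$ satisfies

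$$1+\beta(a^tv)^2\ge(1+\beta)(q_-/q_+)^2.$$

Hence $(a^tv)^2\ge1-O(\epsilon)$ uniformly in $d$. Xu et al. (2010) give a tractable and kernelizable algorithm that resists a constant fraction of outliers when the signal is strong enough. It removes observations according to their scores on the current components.

## 7 Conclusion

In the spiked Gaussian model, the best kernel fixed in advance protects the first component of KPCA up to a contamination fraction $(1+o(1))\beta/d$. Sphering the original data already achieves this. Among diffuse kernels, sphering in feature space gains nothing to first order if the kernel is invariant, and at most a factor of order $(\log d)^4$ otherwise. We do not know whether that factor can be removed.

The results do not cover kernels fitted to the data, or procedures that retain several components. For the first component, they show that resistance to a constant fraction of outliers requires more adaptation to the data than centering and sphering provide.
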